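\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb,enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\fr}[1]{\lVert #1\rVert_{\mathrm{F}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

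\begin{document}

\title{The smallest sample size at which a sparse covariance change\\ can be detected in sub-Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing for an $s$-sparse change in the covariance matrix of $n$ independent, centered, sub-Gaussian vectors in $\RR^p$. We use the model of Moen (2024), with known sparsity and noise level and a fixed, sufficiently large bound on the sub-Gaussian constant. Let $\Delta$ be the distance from the changepoint to the nearer end of the sample, and put $\gamma=s\log(ep/s)$. Moen's optimal test needs $\Delta\gtrsim\gamma$, and smaller $\Delta$ was left open. We show that this region is governed by $m=\Delta\min(1,n/\gamma)$. If $m$ is below a small multiple of $s\log(ep)/\log(es)$, no signal strength makes testing possible. Above a large multiple testing is possible, and as long as $m/\gamma$ is small, the logarithm of the critical relative size of the change is of order $\gamma/m$. If the observations are identically distributed under the null hypothesis, the same holds with $m=\Delta$. The upper bound rests on a central limit theorem for projections in sub-Gaussian directions. This also shows that $O(s\log(ep)/\log(es))$ independent isotropic sub-Gaussian rows leave no $s$-sparse vector in the kernel, with high probability, without any assumption of a density or of independent entries.
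\end{abstract}

\section{Introduction}

A changepoint near an end of a data sequence leaves few observations on one of its sides. For a change in the mean, a large enough change makes up for this shortage. For a change in covariance this is not clear. A few high-dimensional observations may be orthogonal to some sparse vector by chance, and then even a complete collapse of the variance along a sparse direction can go unnoticed. This paper determines how many observations are needed to prevent that.

Our starting point is the work of \citet{moen}, which builds on results for sparse principal components \citep{br,cmw}, for changes in the mean \citep{lgs} and for locating covariance changes \citep{wyr}. Suppose that the covariance matrix of $X_1,\dots,X_n\in\RR^p$ changes from $\Sigma_1$ to $\Sigma_2$ after time $t_0$. Suppose that both matrices have operator norm at most $\sigma^2$, and that the operator norm of their difference is attained at an $s$-sparse vector. Write
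\[
\Delta=\min(t_0,n-t_0),\qquad
\alpha=\frac{\op{\Sigma_1-\Sigma_2}}{\sigma^2-\op{\Sigma_1-\Sigma_2}},\qquad
\gamma=s\log(ep/s).
\]
For sub-Gaussian data, Moen proves that testing requires the signal strength $\rho=\Delta(\alpha\wedge\alpha^2)$ to be at least of order $\gamma\vee\log\log(8n)$. He matches this bound when $\Delta$ exceeds a large multiple of the same quantity. For smaller $\Delta$ he gives no upper bound, and his lower bound forces $\alpha\gtrsim\gamma/\Delta$.

Our first result describes this remaining region in terms of
\begin{equation}\label{eq:m}
m=\Delta\Big(1\wedge\frac n\gamma\Big)\qquad\text{and}\qquad m_*=\frac{s\log(ep)}{\log(es)} .
\end{equation}
For suitable constants $c,C$, the smallest detectable value $\alpha^*$ of $\alpha$ satisfies
\begin{equation}\label{eq:summary}
\alpha^*=\infty\quad\text{if } m\le cm_*,\qquad\qquad
\log\alpha^*\asymp\gamma/m\quad\text{if } Cm_*\le m\le c\gamma .
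\end{equation}
The precise statement is in Section~\ref{sec:cp}. When $n\ge\gamma$, the requirement $\Delta\gtrsim\gamma$ can therefore be relaxed by a factor of order $\log(es)\wedge\log(ep/s)$, and by no more.

An exponential dependence on the ratio of entropy to sample size is familiar from Gaussian models, such as negatively spiked Wishart matrices \citep{pwbm} and sparse regression \citep{rxz}. What we add is the threshold $m_*$, the factor $n/\gamma$, and an upper bound over the whole sub-Gaussian class. The upper bound is the main difficulty. A union bound over sparse directions needs a small probability that $\ip v{X_i}$ is close to zero. For sub-Gaussian data this probability can be $1/2$ for every $v$.

The same difficulty appears in a question about random matrices: how many independent isotropic sub-Gaussian rows ensure that every $s$ of the $p$ columns are linearly independent? The best general bound known to us is of order $\gamma$ \citep{mpt,lm}. Finer results assume more. \citet{fssz} locate the threshold for independent $\pm1$ entries when $s$ is proportional to the number of rows. \citet{shmalo} and \citet{yws} find the exponential order of the least singular value over all square submatrices, for independent entries with a bounded density. Our second result, in Section~\ref{sec:sg}, is that order $m_*$ rows always suffice, and that this order is optimal. It comes from a central limit theorem which takes the place of the Littlewood--Offord inequalities available for independent entries.

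The main proofs are in Section~\ref{sec:proofs}, and auxiliary lemmas are in Section~\ref{sec:aux}. We use the following notation. We put $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ denote minimum and maximum. In the proofs, $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. The Euclidean norm is $\nm\cdot$, and the operator, Frobenius and nuclear norms are $\op\cdot$, $\fr\cdot$ and $\nm\cdot_*$. The set of unit vectors with at most $s$ non-zero entries is $S^{p-1}_s$, and $\lambda^s_{\max}(A)=\sup_{v\in S_s^{p-1}}|v^\top Av|$. We write $\KL$ for Kullback--Leibler divergence and $\MI$ for mutual information. The norm $\nm X_{\Psi_2}$ is the infimum of all $t>0$ with $\EE\exp(\ip vX^2/t^2)\le2$ for every unit vector $v$. We call $X$ \emph{$K$-sub-Gaussian} if
\[
\EE e^{\ip\theta X}\le e^{K^2\nm\theta^2/2}\qquad\text{for all }\theta\in\RR^p .
\]
Such a vector is centered, has covariance at most $K^2I$, and satisfies $\EE\ip\theta X^4\lesssim K^4\nm\theta^4$. For centered $X$, the least such $K$ is within absolute constant factors of $\nm X_{\Psi_2}$ \citep[Proposition 2.5.2]{vershynin}. We will often use the elementary inequalities
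\begin{equation}\label{eq:elem}
s\vee\frac{\gamma}{\log(es)}\vee\frac{\sqrt s\log(ep)}2\ \le\ m_*\ \le\ \gamma\ \le\ p .
\end{equation}

\section{Results for the changepoint problem}\label{sec:cp}

We work under the assumption that defines the multivariate minimax problem in \citet[Assumption 2]{moen}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=\Alph*:]
\item The vectors $X_1,\dots,X_n\in\RR^p$ are centered and independent.
\item Each of them satisfies $\nm{X_i}_{\Psi_2}^2\le u\op{\EE X_iX_i^\top}$, where $u>0$ is a given constant.
\end{enumerate}
\end{assumption}

Fix $n\ge2$, $s\in[p]$ and $\sigma>0$. The null hypothesis $\cP_0$ consists of the laws satisfying Assumption~\ref{ass} under which all $X_i$ share a positive definite covariance matrix of operator norm $\sigma^2$. For an integer $1\le\Delta\le n/2$ and $\alpha>0$, the alternative $\cP_1(\Delta,\alpha)$ consists of the laws satisfying Assumption~\ref{ass} whose covariance changes from $\Sigma_1$ to $\Sigma_2$ after a time $t_0\in\{\Delta,n-\Delta\}$. Here $\Sigma_1,\Sigma_2$ are positive definite, and
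\[
\op{\Sigma_1}\vee\op{\Sigma_2}\le\sigma^2,\qquad
\lambda^s_{\max}(\Sigma_1-\Sigma_2)=\op{\Sigma_1-\Sigma_2}=\frac{\sigma^2\alpha}{1+\alpha}.
\]
Moen's alternative at signal strength $\rho$ is the union of these classes over all pairs with $\Delta(\alpha\wedge\alpha^2)=\rho$. The minimax testing error is
\[
\cM(\Delta,\alpha)=\inf_\psi\Big\{\sup_{P\in\cP_0}\EE_P\psi+\sup_{P\in\cP_1(\Delta,\alpha)}\EE_P(1-\psi)\Big\},
\]
where $\psi$ ranges over measurable maps from $\RR^{pn}$ to $\{0,1\}$. Under $\cP_0$ the law of $X_i$ may vary with $i$, although its covariance does not. By the \emph{i.i.d.\ variant} we mean the problem in which $\cP_0$ is restricted to identically distributed observations.

\begin{theorem}\label{thm:main}
There is an absolute constant $u_0$ with the following property. For $u\ge u_0$ and $\delta\in(0,1)$, there are $c=c(\delta)>0$ and $C=C(\delta,u)$ such that, for all $n,p,s,\sigma,\Delta$, with $m$ and $m_*$ as in \eqref{eq:m}:
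\begin{enumerate}[label=\Alph*:]
\item If $m\le cm_*$, then $\cM(\Delta,\alpha)\ge1-\delta$ for every $\alpha>0$.
\item If $m\le c\gamma$ and $\alpha\le\exp(c\gamma/m)$, then $\cM(\Delta,\alpha)\ge1-\delta$.
\item If $m\ge Cm_*$ and $\alpha\ge\exp\{C(1\vee\gamma/m)\}$, then $\cM(\Delta,\alpha)\le\delta$.
\end{enumerate}
In the i.i.d.\ variant, all three statements hold with $m=\Delta$.
\end{theorem}

For an example, take $s=\lfloor\sqrt p\rfloor$, so that $\gamma\asymp s\log(ep)$ and $m_*\asymp s$. If $n\ge\gamma$, testing becomes possible at $\Delta\asymp s$, where it needs $\alpha$ to be a power of $p$. If instead the change is in the middle of the sample, testing becomes possible at $n\asymp s\sqrt{\log(ep)}$, and at $n\asymp s$ in the i.i.d.\ variant.

Part A with $\Delta=1$ shows that, without a restriction on the location, Moen's minimax error is at least $1-\delta$ for every $\rho$ once $p$ is large. Theorem~\ref{thm:main} determines $\log\alpha^*$ up to constant factors; we do not identify the constant in the exponent. The theorem follows from Propositions~\ref{prop:upper} and~\ref{prop:lower} below.

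\subsection{Upper bound}

Rescale the data so that $\sigma=1$. Under either hypothesis, every $X_i$ is then $K$-sub-Gaussian for some $K=K(u)\ge1$. By the Paley--Zygmund inequality, there is $q=q(K)\in(0,1)$ such that, for unit vectors $v$,
\begin{equation}\label{eq:q}
\EE\ip v{X_i}^2\ge1/2\quad\Longrightarrow\quad\PP(|\ip v{X_i}|\ge1/2)\ge2q .
\end{equation}
The test looks for a sparse direction in which one segment is nearly zero and the other is not. For $\eps\in(0,1)$, let $V_\eps\subset S_s^{p-1}$ be a union of $\eps^2$-nets, one for the unit sphere of each $s$-dimensional coordinate subspace, with $|V_\eps|\le\binom ps(3/\eps^2)^s$.

\begin{definition}
Let $\cI,\cJ\subseteq[n]$. A vector $v$ is \emph{$\eps$-quiet on $\cI$} if $\sum_{i\in\cI}\ip v{X_i}^2\le\eps^3|\cI|$. It is \emph{loud on $\cJ$} if $|\ip v{X_i}|\ge1/2$ for at least $q|\cJ|$ indices $i\in\cJ$.
\end{definition}

Let $A$ and $C_2$ be tuning constants, and let $h=\lfloor n/2\rfloor$. As in \citet{lgs} and \citet{moen}, we scan a dyadic grid. For each power of two $t\le h$, put
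\[
m_t=t(1\wedge h/\gamma),\qquad \eps_t=\exp\{-A(1\vee\gamma/m_t)\}.
\]
In the i.i.d.\ variant, put $m_t=t$ instead. Let $\mathcal W_t$ consist of the four ordered pairs $(\cI,\cJ)$ formed, in either order, by the first $t$ and the last $h$ indices, or by the first $h$ and the last $t$ indices. The test $\psi$ rejects if there are $t$ with $m_t\ge C_2m_*$, a pair $(\cI,\cJ)\in\mathcal W_t$, and $v\in V_{\eps_t}$ that is $\eps_t$-quiet on $\cI$ and loud on $\cJ$.

\begin{proposition}\label{prop:upper}
For $u>0$ and $\delta\in(0,1)$, there are $A,C_2,C$ depending only on $u,\delta$ such that
\[
\sup_{P\in\cP_0}\EE_P\psi+\sup_{P\in\cP_1(\Delta,\alpha)}\EE_P(1-\psi)\le\delta
\]
whenever $m\ge Cm_*$ and $\alpha\ge\exp\{C(1\vee\gamma/m)\}$. The same holds in the i.i.d.\ variant with $m=\Delta$.
\end{proposition}

The test does not use $\Delta$ or $\alpha$. It does use $s$, $\sigma$ and $u$, and it searches $V_{\eps_t}$ exhaustively, so it is not computationally efficient.

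\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
There is an absolute constant $u_0$, and for each $\delta\in(0,1)$ a constant $c>0$, such that $\cM(\Delta,\alpha)\ge1-\delta$ for $u\ge u_0$ under the conditions of part A or part B of Theorem~\ref{thm:main}. The same holds in the i.i.d.\ variant with $m=\Delta$.
\end{proposition}

The proof explains the factor $n/\gamma$. We use a null hypothesis whose variance is $\kappa$ in all but one coordinate, with $\kappa$ roughly $n/\gamma$. The long segment is Gaussian, and is too short to reveal a sparse direction of variance one. In the short segment each observation is zero with probability $1-\kappa$. Only about $\kappa\Delta$ observations are then left to reveal that the variance in the same direction has vanished.

\section{Results for sub-Gaussian vectors}\label{sec:sg}

The Type I error of $\psi$ is controlled through the next result. It says that any finitely supported distribution of directions $v$ can be reweighted, at small cost, so that $\ip vx$ is nearly Gaussian as a function of $v$ for most $x$. Here ``most'' may refer to any sub-Gaussian law.

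\begin{theorem}\label{thm:clt}
Let $\pi$ be a probability measure on a finite set of unit vectors in $\RR^p$, and let $\eta\in(0,1)$. There is a probability measure $\nu$, with mean $\bar v$ and covariance matrix $\Gamma$, such that
\[
\KL(\nu\,\|\,\pi)\le8\eta^{-3}\log(ep),\qquad\op\Gamma\le8\eta^2,
\]
and such that, for every $K\ge1$ and every $K$-sub-Gaussian vector $X$,
\[
\EE_X\Big|\EE_{v\sim\nu}\,e^{\ii\ip vX}-e^{\ii\ip{\bar v}X-X^\top\Gamma X/2}\Big|\le C_0K^4\eta^{1/27},
\]
where $C_0$ is an absolute constant.
\end{theorem}

The exponents are not optimized. What matters is that they are finite, and that the dimension enters only through $\log(ep)$. The classical theorems on typical projections \citep{sudakov,df} take $X$ to be rotation invariant, and \citet{jlv} study two log-concave vectors. In Theorem~\ref{thm:clt}, $X$ may be discrete and may have dependent coordinates.

The reweighting step uses the idea of removing correlations by conditioning on little information \citep{rt,eldan20}, with von Neumann entropy as a potential, in the spirit of \citet{bh}. The Gaussian approximation combines the methods of Lindeberg and Stein. We show that the error in Stein's identity can be estimated from a very noisy copy of $X$. The information bound of \citet{rz} then implies that this error is almost uncorrelated with $X$. This step is related to the low-complexity gradients of \citet{eldan18}.

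\begin{proposition}\label{prop:null}
Fix $K\ge1$ and $q\in(0,1)$. There are $A_0,c_1>0$ depending only on $K,q$, and for each $A\ge A_0$ a constant $C_1=C_1(A,K,q)$, with the following property. Let $X_1,\dots,X_n$ be independent and $K$-sub-Gaussian, with a common covariance matrix $\Sigma$. Let $m\ge C_1m_*$ be any real number, and put $r=1\vee\gamma/m$ and $\eps=e^{-Ar}$. Suppose that $\cI,\cJ\subseteq[n]$ satisfy one of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $|\cI|(1\wedge|\cJ|/\gamma)\ge m$ and $|\cJ|\ge m$;
\item the $X_i$ are identically distributed, $|\cI|\ge m$ and $|\cJ|\ge m$;
\item $\Sigma=I$, $|\cI|\ge m$ and $\cJ=\emptyset$.
\end{enumerate}
Then the probability that some $v\in V_\eps$ is $\eps$-quiet on $\cI$ and loud on $\cJ$ is at most $8e^{-c_1m}$.
\end{proposition}

The threshold $m_*$ arises as follows. A union bound over $V_\eps$ needs $\log(1/\eps)\gtrsim\gamma/m$. The cost of reweighting can be paid only if $\eps^{-O(1)}\log(ep)\lesssim m$. The two demands are compatible when $m\gtrsim m_*$.

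Every vector is loud on the empty set, so case (c) gives the following result.

\begin{theorem}\label{thm:matrix}
For $K\ge1$ there are $c,C>0$ depending only on $K$ such that the following holds. If $X_1,\dots,X_m\in\RR^p$ are independent and $K$-sub-Gaussian with identity covariance, and $m\ge Cm_*$, then with probability at least $1-9e^{-cm}$,
\[
\inf_{v\in S_s^{p-1}}\frac1m\sum_{i=1}^m\ip v{X_i}^2\ge\exp\{-C(1\vee\gamma/m)\}.
\]
Conversely, let the entries be i.i.d.\ copies of $(\varepsilon+\varepsilon')/\sqrt2$, where $\varepsilon,\varepsilon'$ are independent uniform signs. For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $1\le m\le c_\delta m_*$, the infimum is zero with probability at least $1-\delta$.
\end{theorem}

\section{Proofs of main results}\label{sec:proofs}

We use the following Chernoff bounds for a sum $N$ of independent indicators. If $\EE N\le\mu$, then $\PP(N\ge2\mu)\le e^{-\mu/3}$, and $\PP(N\ge x)\le(e\mu/x)^x$ for $x>0$. If $\EE N\ge\mu$, then $\PP(N\le\mu/2)\le e^{-\mu/8}$.

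\subsection{Proofs of results from Section \ref{sec:cp}}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Take $A=A_0\vee\log(16/\delta)$ and $C_2\ge C_1$, with $A_0,C_1$ from Proposition~\ref{prop:null}. Each pair in $\mathcal W_t$ satisfies condition (a) of that proposition with $m_t$ in place of $m$, because $h(1\wedge t/\gamma)\ge t(1\wedge h/\gamma)$. In the i.i.d.\ variant it satisfies (b). The numbers $m_t$ double along the grid. Hence the Type I error is at most $32\sum_{j\ge0}\exp(-c_1C_22^j)$, which is at most $\delta/2$ for large $C_2$.

Now let $P\in\cP_1(\Delta,\alpha)$, and take the grid point $t\in(\Delta/2,\Delta]$. Since $h\ge n/3$, we have $m_t\ge m/6$. If $C\ge6C_2\vee24A$, it follows that $m_t\ge C_2m_*$ and $\alpha\ge\eps^{-4}$, where $\eps=\eps_t\le\delta/16$.

Choose $v_0\in S_s^{p-1}$ with $|v_0^\top(\Sigma_1-\Sigma_2)v_0|=\alpha/(1+\alpha)$. Both variances $v_0^\top\Sigma_jv_0$ lie in $[0,1]$, so one is at most $\eps^4$ and the other at least $1-\eps^4$. Some $(\cI,\cJ)\in\mathcal W_t$ has $\cI$ inside the segment with the small variance and $\cJ$ inside the other segment. Take $v\in V_\eps$ with $\nm{v-v_0}\le\eps^2$. The variance of $\ip v{X_i}$ is at most $4\eps^4$ on $\cI$ and at least $1/2$ on $\cJ$.

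By Markov's inequality, $v$ fails to be $\eps$-quiet on $\cI$ with probability at most $4\eps\le\delta/4$. By \eqref{eq:q}, it fails to be loud on $\cJ$ with probability at most $e^{-q|\cJ|/4}\le e^{-qC_2/4}$. This is at most $\delta/4$ for large $C_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $\sigma=1$. For $\phi$ uniform on $[0,2\pi]$, define the absolute constants
\[
C_3=\EE(1-|\cos\phi|)^{-1/4}<\infty,\qquad B_0=e\vee C_3^{16}.
\]
We choose a small $\vartheta=\vartheta(\delta)\in(0,1)$, and then a small $c\le\vartheta^2/\log(8eB_0)$. Under either set of conditions, $1/\gamma\le m\le c\gamma$. Thus $p\ge\gamma\ge c^{-1/2}$, and we may assume that $\gamma$ and $p$ are as large as needed in terms of $\delta$.

\medskip\noindent\textbf{Step 1: parameters.} Put
\[
\kappa=1\wedge\Big\{\frac n{\vartheta\gamma}\vee\sqrt{\frac sp}\Big\},\qquad\beta=\frac{1-\kappa}\kappa .
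\]
In the i.i.d.\ variant put $\kappa=1$ and $\beta=0$. In both cases,
\begin{equation}\label{eq:kappa}
n\beta\le\vartheta\gamma,\qquad\beta\le\sqrt{p/s},\qquad\kappa\Delta\le(m/\vartheta)\vee\vartheta s .
\end{equation}
For the last inequality, note that if $n/(\vartheta\gamma)<\sqrt{s/p}$, then $\sqrt{s/p}\,\Delta\le\vartheta\gamma s/p\le\vartheta s$.

We claim that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $p\ge s^3$ and $\kappa\Delta\le\vartheta m_*$;
\item $s\ge8B_0$ and $\kappa\Delta\le3\vartheta s$;
\item $s\ge8B_0$ and $\kappa\Delta\log(2+2\alpha)\le3\vartheta\gamma$.
\end{enumerate}
Under A, or under B with $s<8B_0$, \eqref{eq:elem} gives $m\le\vartheta^2m_*$, and so $\kappa\Delta\le\vartheta m_*$. Then (i) holds, or else $p<s^3$, in which case $s$ is large, $m_*\le3s$, and (ii) holds. Under B with $s\ge8B_0$, we have $m\log(2+2\alpha)\le m\log4+c\gamma\le3c\gamma$. So \eqref{eq:kappa} gives (ii) or (iii).

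\medskip\noindent\textbf{Step 2: the hypotheses.} The last coordinate of every observation is an independent standard normal variable under all hypotheses. We describe the other $p-1$ coordinates. Their covariance matrices will be at most $I$, so every full covariance matrix has operator norm one. All observations will be $\sqrt2$-sub-Gaussian, so Assumption~\ref{ass} holds for an absolute $u_0$.

In Steps 3 and 4 we specify a law $F$ with identity covariance, a prior on $s$-sparse unit vectors $v$, and laws $F_v\ll F$. The covariance $\Omega_v$ of $F_v$ will satisfy
\[
\tau I\preceq\Omega_v\preceq I,\qquad\Omega_vv=\tau v,\qquad\text{for some }0\le\tau<1/(1+\alpha).
\]
Let $\xi_i$ be Bernoulli$(\kappa)$ variables, $\varepsilon_i$ uniform signs and $G_i$ standard Gaussian vectors. With all variables independent, define
\[
\begin{array}{lll}
P_0:&X_i=\xi_iZ_i,\ Z_i\sim F\quad(i\le\Delta),&X_i=\sqrt\kappa\,G_i\quad(i>\Delta),\\[2pt]
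P_v:&X_i=\xi_iZ_i,\ Z_i\sim F_v\quad(i\le\Delta),&X_i=\sqrt\kappa\,G_i+\sqrt{1-\kappa}\,\varepsilon_iv\quad(i>\Delta).
\end{array}
\]
In the i.i.d.\ variant, draw $X_i\sim F$ for $i>\Delta$ under both laws instead. Then $P_0$ belongs to the null hypothesis. Under $P_v$,
\[
\Sigma_2-\Sigma_1=\kappa(I-\Omega_v)+(1-\kappa)vv^\top .
\]
The operator norm of this matrix is attained at $v$ and equals $1-\kappa\tau>\alpha/(1+\alpha)$.

Now keep each observation independently with probability $\alpha/\{(1+\alpha)(1-\kappa\tau)\}<1$, and otherwise redraw it from its law under $P_0$. This operation preserves $P_0$. It turns $P_v$ into a member of $\cP_1(\Delta,\alpha)$, whose covariances are positive definite because redrawing has positive probability. It cannot increase total variation distance. So it suffices to prove $\mathrm{TV}(P_0,\EE_vP_v)\le\delta$.

The $\xi_i$ have the same law under all hypotheses, and we condition on them. With probability at least $1-\delta/2$, their sum $N$ satisfies $N\le2\kappa\Delta/\delta$. For independent $v,v'$ from the prior, the conditional chi-square divergence is given by
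\begin{equation}\label{eq:chi}
1+\chi^2=\EE_{v,v'}\big[L(v,v')^N\cosh(\beta\ip v{v'})^{n-\Delta}\big],\qquad
L(v,v')=\int\frac{dF_v}{dF}\frac{dF_{v'}}{dF}\,dF .
\end{equation}
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it remains to bound \eqref{eq:chi} by $1+\delta^2$ for $N\le2\kappa\Delta/\delta$.

\medskip\noindent\textbf{Step 3: case (i).} We plant a set of columns with zero sum, as in the second moment argument of \citet{fssz}. Let $F$ have i.i.d.\ coordinates $Z(l)$, each distributed as $(\varepsilon+\varepsilon')/\sqrt2$. Fix $s$ disjoint groups of $B=\lfloor(p-1)/s\rfloor\ge p^{2/3}/4$ coordinates. Form $S$ by choosing one coordinate uniformly from each group, and put $v=s^{-1/2}\mathbf 1_S$. To sample from $F_v$, choose $l\in S$ uniformly, and condition $F$ on $Z(l)=0$ and $\ip vZ=0$.

Given $l$, the other $s-1$ coordinates in $S$ are built from $2s-2$ signs conditioned to sum to zero. Such signs can be generated by taking a uniform perfect matching and giving each pair opposite signs, independently across pairs. Hence $F_v$ is $\sqrt2$-sub-Gaussian. The signs are negatively correlated, so the block of $\Omega_v$ on $S$ has trace at most $s-1$. This block is invariant under permutations and annihilates $v$. Thus $0\preceq\Omega_v\preceq I$, and we take $\tau=0$.

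Let $w_k=\binom{2k}k4^{-k}$, the largest atom of a sum of $k$ coordinates under $F$. Then
\[
\frac{dF_v}{dF}(Z)=\frac2{s\,w_{s-1}}\sum_{l\in S}\mathbf 1\{Z(l)=0,\ \ip vZ=0\}.
\]
Let $S'$ be the support of $v'$ and $j=|S\cap S'|$. If $j=0$, then $L=1$. If $j\ge1$, the two likelihood ratios are independent given the coordinates in $S\cap S'$. Bounding the conditional expectation of one of them by its maximum gives
\[
L(v,v')\le\frac{2jw_{s-j}+(s-j)w_{s-j-1}}{s\,w_{s-1}}\le\frac{s+j+1}s\cdot\frac{w_{s-j}}{w_s},
\]
where the second term of the numerator is absent if $j=s$. Here we used $w_k/w_{k-1}=1-1/(2k)$, which implies $kw_{k-1}\le(k+1)w_k$. The sequence $w_k$ is log-convex, with $w_0=1$ and $w_s\ge1/(2\sqrt s)$. Therefore
\[
L(v,v')\le e^{2j/s}w_s^{-j/s}\le\exp\{3j\log(es)/s\}.
\]
Also $\ip v{v'}=j/s$. By (i) and \eqref{eq:kappa}, $\{3N\log(es)+n\beta\}/s\le7\vartheta\delta^{-1}\log(ep)\le\frac16\log(ep)$ for small $\vartheta$. As $j$ is binomial with parameters $s$ and $1/B$,
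\[
1+\chi^2\le\EE(ep)^{j/6}\le\exp\{s(ep)^{1/6}/B\}\le\exp(5p^{-1/6})\le1+\delta^2 .
\]

\medskip\noindent\textbf{Step 4: cases (ii) and (iii).} Let $\tau=1/(2+2\alpha)$, $F=\mathrm N(0,I)$ and $F_v=\mathrm N(0,I-(1-\tau)vv^\top)$. With $T=\ip v{v'}$, a Gaussian integral gives $L=\{1-(1-\tau)^2T^2\}^{-1/2}$. Put
\[
k=\Big\lfloor\frac s{8B_0}\Big\rfloor\ge\frac s{16B_0},\qquad
B=\Big\lfloor\frac{p-1}{2k}\Big\rfloor\ge\frac{B_0p}s,\qquad
H=k\log B\ge\frac\gamma{16B_0}.
\]
Fix $k$ groups of $B$ coordinate planes, all mutually orthogonal. In each group choose a plane uniformly, and a uniform vector of length $k^{-1/2}$ in that plane. Let $v$ be the sum of these $k$ vectors. Then $T$ has the law of $k^{-1}\sum_{l=1}^k\zeta_l\cos\phi_l$, with independent Bernoulli$(1/B)$ variables $\zeta_l$ and uniform angles $\phi_l$. Bennett's inequality gives
\begin{equation}\label{eq:bennett}
\PP(|T|\ge x)\le2e^{-\Psi(x)},\qquad\Psi(x)=\tfrac12kx\log(1+Bx).
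\end{equation}
By concavity of the logarithm and $\beta\le\sqrt B$, for $x\in[0,1]$ we have
\[
\Psi(x)\ge Hx^2/2,\qquad\Psi(x)\ge Hx(1\wedge\beta x)/4 .
\]

On $\{|T|\le1/2\}$, the logarithm of the integrand in \eqref{eq:chi} is at most
\[
NT^2+n\beta|T|(1\wedge\beta|T|)\le\lambda\Psi(|T|),\qquad\lambda=(2N+4n\beta)/H .
\]
In both cases $\lambda\lesssim\vartheta/\delta$. By \eqref{eq:bennett}, this event contributes at most $1+2\lambda/(1-\lambda)\le1+\delta^2/2$, for small $\vartheta$.

Next we show $\EE L^{2N}\le e^{H/16}$ for small $\vartheta$. In case (iii), $L^{2N}\le\tau^{-N}\le e^{6\vartheta\gamma/\delta}$, which suffices. In case (ii), $N\le k/4$. The inequality of arithmetic and geometric means then gives
\[
L^{2N}\le(1-|T|)^{-k/4}\le\prod_{l=1}^k(1-|\cos\phi_l|)^{-1/4},
\]
whose expectation is $C_3^k\le e^{H/16}$. Finally, $\PP(|T|>1/2)\le2e^{-H/8}$. By Cauchy--Schwarz, the event $\{|T|>1/2\}$ contributes at most $\sqrt2\exp(\vartheta\gamma-H/32)$ to \eqref{eq:chi}. This is at most $\delta^2/2$ for small $\vartheta$ and large $\gamma$.
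\end{proof}

\subsection{Proofs of results from Section \ref{sec:sg}}

\begin{definition}
Let $\eta\in(0,1)$. A finitely supported, centered random vector $v\in\RR^p$ with $\nm v\le1$ and covariance $M$ is \emph{$\eta$-regular} if
\begin{align}
\nm{\EE[h(v)(vv^\top-M)]}_*&\le\eta&&\text{for every complex function $h$ with }|h|\le1,\label{eq:R1}\\
\PP(|\ip v\theta|>\eta)&\le\eta p^{-1}e^{-1/\eta}&&\text{for every }\theta\in\RR^p\text{ with }\nm\theta\le1.\label{eq:R2}
\end{align}
\end{definition}

For such a vector we work in a basis where $M$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_p$, and we set $\lambda_{p+1}=0$. From $\Tr M\le1$ and \eqref{eq:R2},
\begin{equation}\label{eq:eig}
\lambda_j\le j^{-1}\wedge2\eta^2,\qquad\sum_{j>d}\lambda_j^2\le\lambda_{d+1}.
\end{equation}
Let $P_d$ be the projection onto the first $d$ coordinates, and let $\EE_v$ denote expectation over $v$ alone. Put
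\[
\varphi(x)=\EE_ve^{\ii\ip vx},\qquad Q(x)=x^\top Mx,\qquad R(x)=\nabla\varphi(x)+\varphi(x)Mx .
\]
The function $R$ is the error in Stein's identity; it would vanish if $v$ were Gaussian.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Lemma~\ref{lem:reg} gives $\nu$, with the stated divergence, such that $(v-\bar v)/2$ is $\eta$-regular for $v\sim\nu$. Then $\op\Gamma\le8\eta^2$ by \eqref{eq:eig}. Replacing $v$ by $(v-\bar v)/2$ and $X$ by $2X$, it suffices to prove
\begin{equation}\label{eq:clt}
\EE\big|\varphi(X)-e^{-Q(X)/2}\big|\lesssim K^4\eta^{1/27}
\end{equation}
for an $\eta$-regular $v$. We may assume $\eta\le1/2$.

Let $\beta=\eta^{2/27}$ and $\ell=\lceil\eta^{-1/9}\rceil$. Since $\lambda_1\le\beta$, we can split $[p]$ into at most $2/\beta$ intervals $(d,d']$, each with $\sum_{d<j\le d'}\lambda_j\le2\beta$. Define
\[
\Phi_d=\varphi(P_dX)\exp\{-Q(X-P_dX)/2\}.
\]
Then $\Phi_0=e^{-Q(X)/2}$ and $\Phi_p=\varphi(X)$. We will show $\EE|\Phi_{d'}-\Phi_d|\lesssim K^4\eta^{1/9}$ for each interval. Summing over the intervals then gives \eqref{eq:clt}.

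Fix an interval, let $D=(\ell d)\wedge d'$, and write
\[
x_0=P_dX,\qquad x_1=(P_D-P_d)X,\qquad x_2=(P_{d'}-P_D)X .
\]

\medskip\noindent\textbf{Step 1: from $d$ to $D$.} As $x_1^\top Mx_0=0$,
\[
\frac d{dt}\Big\{\varphi(x_0+tx_1)e^{-(1-t^2)Q(x_1)/2}\Big\}=e^{-(1-t^2)Q(x_1)/2}\,x_1^\top R(x_0+tx_1).
\]
For $t\in[0,1]$, both $x_1$ and $x_0+tx_1$ are $K$-sub-Gaussian. Lemma~\ref{lem:stein} therefore gives
\[
\EE|\Phi_D-\Phi_d|\le\int_0^1\EE|x_1^\top R(x_0+tx_1)|\,dt\lesssim K^3\ell^{1/2}\eta^{1/6}\lesssim K^3\eta^{1/9}.
\]

\medskip\noindent\textbf{Step 2: from $D$ to $d'$.} We may assume $D=\ell d<d'$. Put $Z_j=\ip v{x_j}$, so that $Q(x_2)=\EE_vZ_2^2$. The difference $|\Phi_{d'}-\Phi_D|$ is at most the modulus of
\[
\EE_v\big[e^{\ii(Z_0+Z_1)}(e^{\ii Z_2}-e^{-Q(x_2)/2})\big]=x_2^\top R(x_0+x_1)-\tfrac12E_2+E_3,
\]
where $E_2=\EE_v[e^{\ii Z_0}\{Z_2^2-Q(x_2)\}]$ and $E_3$ is the remainder. The first term equals $\EE_v[\ii Z_2e^{\ii(Z_0+Z_1)}]$, because $x_2^\top M(x_0+x_1)=0$. By Lemma~\ref{lem:stein}, with both indices equal to $D$, its expected modulus is $\lesssim K^3\eta^{1/6}$.

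Taylor's formula, $|e^{\ii Z_1}-1|\le|Z_1|$ and H\"older's inequality give
\[
|E_3|\le\EE_v\big[|Z_2|^3+Q(x_2)^{3/2}+|Z_1|\{Z_2^2+Q(x_2)\}\big]\lesssim\EE_v(|Z_1|^3+|Z_2|^3).
\]
Let $y=\nm{(P_{d'}-P_d)v}^2\in[0,1]$. We have $\EE_vy\le2\beta$. Condition \eqref{eq:R1}, with $h$ the sign of $y-\EE_vy$, gives $\EE_v|y-\EE_vy|\le\eta$. Hence
\[
\EE|E_3|\lesssim K^3\EE_vy^{3/2}\lesssim K^3(\beta^{3/2}+\eta)\lesssim K^3\eta^{1/9}.
\]

To bound $E_2$, choose $\xi\in\{\pm1,\pm\ii\}$, depending on $X$, with $|E_2|\le\sqrt2\operatorname{Re}(\xi E_2)$. Let $Y=x_0+P_dG$ for an independent standard Gaussian vector $G$. Define the real symmetric matrix
\[
A(Y,\xi)=(I-P_D)\,\EE_v\Big[\operatorname{Re}\big(\xi e^{\ii\ip vY+\nm{P_dv}^2/2}\big)(vv^\top-M)\Big](I-P_D).
\]
Averaging over $G$ gives $\EE[x_2^\top A(Y,\xi)x_2\mid X]=\operatorname{Re}(\xi E_2)$. The scalar weight in $A$ has modulus at most $2$. Thus $\nm A_*\le2\eta$ by \eqref{eq:R1}, and $\op A\le4\lambda_{D+1}$. By \eqref{eq:channel} below, $\MI(x_2;(Y,\xi))\le K^2d/2+\log4$. Lemma~\ref{lem:info}(c) and \eqref{eq:eig} now give
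\[
\EE|E_2|\lesssim K^2\eta+K^2\lambda_{D+1}(K^2d+1)\lesssim K^4(\eta+1/\ell)\lesssim K^4\eta^{1/9}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:null}]
Let $\kappa_\cJ=1\wedge|\cJ|/\gamma$. In cases (a) and (b),
\begin{equation}\label{eq:kJ}
\kappa_\cJ\ge1/r,\qquad|\cJ|/\kappa_\cJ=|\cJ|\vee\gamma\ge rm .
\end{equation}
Set $\kappa=\kappa_\cJ$ in case (a), and $\kappa=1$ otherwise. Then always $\kappa\ge1/r$ and $\kappa|\cI|\ge m$.

We choose a small $\vartheta=\vartheta(q)$, then $c_2=c_2(K,q)\le q/4$, then $A_0$, and finally $C_1\ge810A$. For $A\ge4$ we have $r\eps^{1/4}\le e^{-A/4}$. So the choice of $A_0$ makes $\eps^{1/4}/\kappa$, and in cases (a) and (b) also $\eps^{1/4}/\kappa_\cJ$, as small as we wish. Since $s\le m/C_1$,
\begin{equation}\label{eq:net}
\log|V_\eps|\le\gamma+s\log3+2Ars\le3rm .
\end{equation}

\medskip\noindent\textbf{Step 1: reweighting a witness.} Let $\cE_v$ be the event that $v$ is $\eps$-quiet on $\cI$ and loud on $\cJ$, and let $\cE=\bigcup_{v\in V_\eps}\cE_v$. Assume $\PP(\cE)>0$. On $\cE$, let $\hat v$ be the first $v$, in a fixed order, for which $\cE_v$ occurs. Let $\pi$ be the law of $\hat v$ given $\cE$.

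Apply Theorem~\ref{thm:clt} to $\pi$ with $\eta=\eps^{135}$. This gives non-random $\nu$, $\bar v$ and $\Gamma$. Put $a(x)=\ip{\bar v}x$ and $b(x)=(x^\top\Gamma x)^{1/2}$, and define
\[
\cG_1=\{x:|a(x)|\le1/4,\ b(x)^2\le\vartheta\kappa_\cJ\},\qquad
\cG_2=\{x:a(x)^2+b(x)^2\ge\eps\}.
\]

\medskip\noindent\textbf{Step 2: a dichotomy.} We show that one of the following holds:
\begin{enumerate}[label=(D\arabic*),leftmargin=3.5em]
\item we are in case (a) or (b), and $\PP(X_i\notin\cG_1)\le q/4$ for all $i$;
\item $\PP(X_i\in\cG_2)\ge c_2\kappa$ for all $i$.
\end{enumerate}
In case (b) this follows from $\cG_1\cup\cG_2=\RR^p$. In cases (a) and (c), we use that $\EE a(X_i)^2=\bar v^\top\Sigma\bar v$ and $\EE b(X_i)^2=\Tr(\Gamma\Sigma)$ do not depend on $i$.

If $\bar v^\top\Sigma\bar v>\vartheta^2$, the Paley--Zygmund inequality gives $\PP(a(X_i)^2\ge\vartheta^2/2)\gtrsim\vartheta^4/K^4$. So (D2) holds.

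If $\Tr(\Gamma\Sigma)>\vartheta^2\kappa$, take expectations in
\[
b^2\le\eps+2K^2\mathbf 1_{\cG_2}+(b^2-2K^2)_+ .
\]
By Lemma~\ref{lem:info}(a) and $\Tr\Gamma\le1$, the last term has mean at most $4K^2\op\Gamma\le32K^2\eps$. Hence $\PP(X_i\in\cG_2)\ge\vartheta^2\kappa/(4K^2)$, and (D2) holds.

Suppose neither inequality holds. This is impossible in case (c), where the two means sum to one. In case (a), Markov's inequality gives $\PP(X_i\notin\cG_1)\le16\vartheta^2+\vartheta\le q/4$, which is (D1).

\medskip\noindent\textbf{Step 3: a union bound over half of $\nu$.} We find a non-random $V'\subseteq V_\eps$, and $c_3=c_3(K,q)>0$, with
\begin{equation}\label{eq:half}
\nu(V')\ge1/2,\qquad\PP\Big(\bigcup_{v\in V'}\cE_v\Big)\le2e^{-c_3m}.
\end{equation}

Suppose (D1) holds. Let $N_v$ count the $i\in\cJ$ with $X_i\in\cG_1$ and $|\ip v{X_i}|\ge1/2$. Outside one event of probability at most $e^{-qm/12}$, fewer than $q|\cJ|/2$ observations in $\cJ$ fall outside $\cG_1$. Then every loud $v$ has $N_v\ge q|\cJ|/2$. By \eqref{eq:tail} and Markov's inequality, the set $V'=\{v:\EE N_v\le2\zeta|\cJ|\}$ has $\nu(V')\ge1/2$, where
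\[
\zeta=2e^{-1/(128\vartheta\kappa_\cJ)}+C_4K^4\eps .
\]
We have $\eps\le e^{-A/\kappa_\cJ}$ and $\kappa_\cJ\le1$. So $4e\zeta/q\le\exp\{-8/(q\kappa_\cJ)\}$ for small $\vartheta$ and large $A_0$. For $v\in V'$, \eqref{eq:kJ} gives
\[
\PP(N_v\ge q|\cJ|/2)\le(4e\zeta/q)^{q|\cJ|/2}\le e^{-4rm}.
\]

Suppose instead that (D2) holds. Let $N_v$ count the $i\in\cI$ with $X_i\in\cG_2$ and $|\ip v{X_i}|\le\eps$. Outside one event of probability at most $e^{-c_2m/8}$, at least $c_2\kappa|\cI|/2$ observations in $\cI$ lie in $\cG_2$. A quiet $v$ has $|\ip v{X_i}|>\eps$ for at most $\eps|\cI|\le c_2\kappa|\cI|/4$ indices in $\cI$. Then every quiet $v$ has $N_v\ge c_2\kappa|\cI|/4$. By \eqref{eq:small}, the set $V'=\{v:\EE N_v\le2C_4K^4\sqrt\eps\,|\cI|\}$ has $\nu(V')\ge1/2$. For $v\in V'$ and large $A_0$,
\[
\PP(N_v\ge c_2\kappa|\cI|/4)\le\Big(\frac{8eC_4K^4\sqrt\eps}{c_2\kappa}\Big)^{c_2\kappa|\cI|/4}\le\eps^{c_2m/16}\le e^{-4rm}.
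\]
In both cases, \eqref{eq:half} follows from \eqref{eq:net} and a union bound.

\medskip\noindent\textbf{Step 4: conclusion.} By data processing, $\KL(\nu\|\pi)\ge\nu(V')\log\{1/\pi(V')\}-\log2$. Hence $\pi(V')\ge\frac14e^{-2\KL(\nu\|\pi)}$. Also, by \eqref{eq:half},
\[
\PP(\cE)\,\pi(V')=\PP(\cE\text{ occurs and }\hat v\in V')\le2e^{-c_3m}.
\]
Thus $\PP(\cE)\le8\exp\{2\KL(\nu\|\pi)-c_3m\}$. By \eqref{eq:elem}, $r\le1+\log(es)/C_1$. Using $C_1\ge810A$ and \eqref{eq:elem} again,
\[
\KL(\nu\|\pi)\le8e^{405Ar}\log(ep)\le8e^{405A}\sqrt{es}\,\log(ep)\le27e^{405A}m_* .
\]
This is at most $c_3m/4$ for large $C_1$. The proposition follows with $c_1=c_3/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
Let $\widehat\Sigma=m^{-1}\sum_iX_iX_i^\top$ and $r=1\vee\gamma/m$. Take a $1/4$-net of the unit sphere in each $s$-dimensional coordinate subspace, with at most $\binom ps9^s\le e^{4\gamma}$ points in total. Then $\lambda_{\max}^s(\widehat\Sigma)$ is at most twice the maximum of $v^\top\widehat\Sigma v$ over these points. By \eqref{eq:mgf}, $\EE\exp\{\ip v{X_i}^2/(4K^2)\}\le e^{1/2}$. Markov's inequality and a union bound give $\lambda_{\max}^s(\widehat\Sigma)\le44K^2r$ with probability at least $1-e^{-m}$.

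By Proposition~\ref{prop:null}(c), with probability at least $1-8e^{-c_1m}$ we have $v^\top\widehat\Sigma v>\eps^3$ for all $v\in V_\eps$, where $\eps=e^{-Ar}$. Each $v\in S_s^{p-1}$ differs from a point of $V_\eps$ by an $s$-sparse vector of norm at most $\eps^2$. On both events, for large $A$,
\[
(v^\top\widehat\Sigma v)^{1/2}\ge\eps^{3/2}-\eps^2\sqrt{44K^2r}\ge\eps^{3/2}/2 .
\]
This proves the first claim.

For the converse, if $p<s^3$, then $m\le3c_\delta s<s$, and any $s$ columns are linearly dependent. If $p\ge s^3$, note that $p\ge m_*\ge1/c_\delta$ is large. Step 3 of the proof of Proposition~\ref{prop:lower}, with $N=m$ and $\beta=0$, gives $\mathrm{TV}(F^{\otimes m},\EE_vF_v^{\otimes m})\le\delta$. Under the mixture, the infimum is zero almost surely.
\end{proof}

\section{Auxiliary lemmas}\label{sec:aux}

We use three standard facts from information theory.

First, if $X'$ has the law of $X$ and is independent of $W$, then for integrable $f(X,W)$,
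\begin{equation}\label{eq:dv}
\EE f(X,W)\le\MI(X;W)+\log\EE e^{f(X',W)} .
\end{equation}
This is the Donsker--Varadhan inequality.

Second, if $G$ is standard Gaussian and independent of $X$, and $N$ is positive definite, then
\begin{equation}\label{eq:channel}
\MI(X;X+N^{1/2}G)\le\tfrac12\EE X^\top N^{-1}X .
\end{equation}

Third, the quantum Pinsker inequality \citep[Chapter 5]{watrous} states that positive semidefinite matrices $S,S'$ of trace one satisfy $\Tr S'(\log S'-\log S)\ge\frac12\nm{S'-S}_*^2$.

\begin{lemma}\label{lem:info}
Let $X$ be $K$-sub-Gaussian, and let $W$ be a random element on the same probability space.
\begin{enumerate}[label=(\alph*)]
\item For $B\succeq0$, we have $\EE(X^\top BX-2K^2\Tr B)_+\le4K^2\op B$.
\item We have $\EE\nm{\EE(X\mid W)}^2\le2K^2\MI(X;W)$.
\item If $A(W)$ is real and symmetric, with $\nm{A(W)}_*\le a$ and $\op{A(W)}\le b$, then
\[
\EE X^\top A(W)X\le2K^2a+4K^2b\,\MI(X;W).
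\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B\succeq0$ with $\op B\le b$ and $b>0$. For an independent standard Gaussian vector $G$,
\begin{equation}\label{eq:mgf}
\EE\exp\Big(\frac{X^\top BX}{4K^2b}\Big)=\EE\exp\Big(\frac{\ip{B^{1/2}G}X}{K\sqrt{2b}}\Big)\le\EE\exp\Big(\frac{G^\top BG}{4b}\Big)\le\exp\Big(\frac{\Tr B}{2b}\Big).
\end{equation}
Part (a) follows from $y_+\le e^y$. For (c), bound $A(W)$ by its positive part $B(W)$, and apply \eqref{eq:dv} to $f=X^\top B(W)X/(4K^2b)$. For (b), apply \eqref{eq:dv} to $f=\ip\theta X-K^2\nm\theta^2/2$ with $\theta=K^{-2}\EE(X\mid W)$.
\end{proof}

\begin{lemma}\label{lem:reg}
Let $\pi$ be a probability measure on a finite set of unit vectors in $\RR^p$, and let $\eta\in(0,1)$. There is $\nu$ with $\KL(\nu\|\pi)\le8\eta^{-3}\log(ep)$ such that $(v-\EE v)/2$ is $\eta$-regular for $v\sim\nu$.
\end{lemma}

\begin{proof}
Put $L=\log(ep)$ and $\Lambda=4\eta^{-3}L$. For $\mu\ll\pi$, let $\bar v_\mu=\EE_\mu v$ and $S_\mu=\EE_\mu vv^\top$. The matrix $S_\mu$ has trace one, so $\mathsf H(S_\mu)=-\Tr S_\mu\log S_\mu$ lies in $[0,L]$. Let $\nu$ minimize the continuous function
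\[
J(\mu)=\KL(\mu\|\pi)/\Lambda+\mathsf H(S_\mu)/L-\nm{\bar v_\mu}^2
\]
over the simplex $\{\mu\ll\pi\}$. From $J(\nu)\le J(\pi)\le1$ we get $\KL(\nu\|\pi)\le2\Lambda$.

Write $\bar v,S$ for the moments of $\nu$. Let $W$ be any binary variable jointly distributed with $v\sim\nu$. Let $\nu_W$ be the conditional law of $v$, with moments $\bar v_W,S_W$. We have
\[
\EE\,\KL(\nu_W\|\pi)-\KL(\nu\|\pi)=\MI(v;W),\qquad
\mathsf H(S)-\EE\,\mathsf H(S_W)=\EE\Tr S_W(\log S_W-\log S).
\]
Since $\EE J(\nu_W)\ge J(\nu)$, the quantum Pinsker inequality gives
\begin{equation}\label{eq:stable}
\EE\nm{\bar v_W-\bar v}^2+\frac1{2L}\EE\nm{S_W-S}_*^2\le\frac{\MI(v;W)}\Lambda .
\end{equation}

Put $w=v-\bar v$. For a real function $h$ with $|h|\le1$, take $W\in\{\pm1\}$ with $\EE(W\mid v)=h(v)$. Then $\EE[hw]=\EE[W(\bar v_W-\bar v)]$ and $\EE[h(vv^\top-S)]=\EE[W(S_W-S)]$. So \eqref{eq:stable} yields
\[
\nm{\EE[hw]}\le\Lambda^{-1/2},\qquad\nm{\EE[h(vv^\top-S)]}_*\le(2L/\Lambda)^{1/2}.
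\]
Now $ww^\top-\EE ww^\top=(vv^\top-S)-w\bar v^\top-\bar vw^\top$. Hence $\nm{\EE[h(ww^\top-\EE ww^\top)]}_*\le4(L/\Lambda)^{1/2}\le2\eta$. For complex $h$ the bound doubles. This is \eqref{eq:R1} for $w/2$.

For $\nm\theta\le1$, let $W$ be the indicator of $\{\ip w\theta>2\eta\}$, and suppose this event has probability $y>0$. Then \eqref{eq:stable} gives $4\eta^2y\le y\log(e/y)/\Lambda$. Thus $y\le e^{1-16L/\eta}\le\frac12\eta p^{-1}e^{-1/\eta}$. Applying this to $\pm\theta$ gives \eqref{eq:R2}.
\end{proof}

The next lemma is the central estimate. It uses the notation introduced with \eqref{eq:eig}.

\begin{lemma}\label{lem:stein}
Let $v$ be $\eta$-regular, let $K,\ell\ge1$, and let $0\le d\le D\le p$ be integers with $D\le\ell d$. Let $U$ and $X$ be $K$-sub-Gaussian vectors, with any joint law, such that $P_dU=0$ and $P_DX=X$. Then
\[
\EE|U^\top R(X)|\lesssim K^3\ell^{1/2}\eta^{1/6}.
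\]
\end{lemma}

\begin{proof}
If $d=0$, then $X=0$ and $R(X)=0$. So assume $d\ge1$.

\medskip\noindent\textbf{Step 1: a noisy copy of $X$.} Put $\tau=\eta^{-1/6}$ and $d_0=\lfloor d/\tau^2\rfloor$, and let
\[
\Pi_1=P_{d_0},\qquad\Pi_2=P_D-P_{d_0},\qquad\Pi=I-P_d .
\]
For a standard Gaussian vector $G$ independent of $(U,X)$, set $Y=X+\Pi_1G+\tau\Pi_2G$.

Choose $\xi\in\{\pm1,\pm\ii\}$, depending on $(U,X)$, with $|U^\top R(X)|\le\sqrt2\operatorname{Re}\{\xi U^\top R(X)\}$. Let $z$ be a point nearest to $\varphi(X)$ in a fixed $\eta$-net of the complex unit disc with at most $9/\eta^2$ points. Put $W=(Y,\xi,z)$. By data processing, and \eqref{eq:channel} in the first $D$ coordinates,
\begin{equation}\label{eq:mi}
\MI(U;W)\le\tfrac12K^2(d_0+D/\tau^2)+\log(36/\eta^2)\le K^2\ell d\,\eta^{1/3}+\log(36/\eta^2).
\end{equation}

Define the following function of $W$:
\[
\widehat R=\Pi\Big\{\ii\,\EE_v\Big[v\exp\Big(\ii\ip vY+\tfrac12\nm{\Pi_1v}^2+\tfrac12\tau^2\nm{\Pi_2v}^2\Big)\Big]+zMY\Big\}.
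\]
Averaging over $G$ gives $\EE(\widehat R\mid U,X)=\Pi\{R(X)+(z-\varphi(X))MX\}$. We have $\Pi U=U$ and $\EE|U^\top MX|\le K^2\Tr M\le K^2$. The sign $\xi$ is determined by $(U,X)$, and also by $W$. Therefore
\begin{align}
2^{-1/2}\,\EE|U^\top R(X)|&\le|\EE[\xi U^\top\widehat R]|+\eta K^2=|\EE[\xi\,\EE(U\mid W)^\top\widehat R]|+\eta K^2\notag\\
&\le\big\{2K^2\,\MI(U;W)\,\EE\nm{\widehat R}^2\big\}^{1/2}+\eta K^2,\label{eq:cs}
\end{align}
where the last step uses Lemma~\ref{lem:info}(b).

\medskip\noindent\textbf{Step 2: the size of $\widehat R$.} Put $g=\Pi_2G$ and
\[
h(v)=\exp\big(\ii\ip v{X+\Pi_1G}+\tfrac12\nm{\Pi_1v}^2\big).
\]
Then $|h|\le2$, and $g$ is independent of $(h,X,z)$. Define $\omega(v)$ by
\[
\exp\big(\ii\tau\ip vg+\tfrac12\tau^2\nm{\Pi_2v}^2\big)=1+\ii\tau\ip vg+\omega(v).
\]
Since $\Pi M\Pi_1=0$, we have $\widehat R=T_0-\tau T_1g+T_2$, where
\[
T_0=\Pi\{\ii\,\EE_v[hv]+zMX\},\qquad T_1=\Pi\{\EE_v[hvv^\top]-zM\}\Pi_2,\qquad T_2=\ii\,\Pi\,\EE_v[h\omega v].
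\]
We bound the three terms in turn. Below, $v'$ is an independent copy of $v$.

For $T_0$, Cauchy--Schwarz gives $\nm{\Pi\EE_v[hv]}^2\le4\lambda_{d+1}$. By \eqref{eq:eig}, $\EE\nm{\Pi MX}^2\le K^2\lambda_{d+1}$. So $\EE\nm{T_0}^2\lesssim K^2\lambda_{d+1}$.

For $T_1$, write
\[
T_1=T_1'+(\EE_vh-z)\Pi M\Pi_2,\qquad T_1'=\Pi\,\EE_v[h(vv^\top-M)]\Pi_2 .
\]
We have $\nm{T_1'}_*\le2\eta$ by \eqref{eq:R1}, and $\op{T_1'}\le4\lambda_{d_0+1}$ by Cauchy--Schwarz. Thus $\fr{T_1'}^2\le8\eta\lambda_{d_0+1}$. Given $X$, the variable $\EE_vh$ has mean $\varphi(X)$ and variance
\[
\EE_{v,v'}\big[e^{\ii\ip{v-v'}X}(e^{v^\top\Pi_1v'}-1)\big]\le2\EE_{v,v'}|v^\top\Pi_1v'|\le2\fr M\lesssim\eta .
\]
Hence $\EE|\EE_vh-z|^2\lesssim\eta$. Since $\fr{\Pi M\Pi_2}^2\le\lambda_{d_0+1}$, we obtain $\EE\nm{T_1g}^2=\EE\fr{T_1}^2\lesssim\eta\lambda_{d_0+1}$.

For $T_2$, put $y=v^\top\Pi_2v'$. A Gaussian integral gives $\EE_g[\omega(v)\overline{\omega(v')}]=e^{\tau^2y}-1-\tau^2y\ge0$. Therefore
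\[
\EE\nm{T_2}^2\le4\,\EE_{v,v'}\big[|v^\top\Pi v'|\,(e^{\tau^2y}-1-\tau^2y)\big].
\]
If $|y|\le\eta$, the last factor is at most $\tau^4y^2\le\tau^4\eta|y|$. In any case it is at most $e^{\tau^2}\le e^{1/\eta}$, and \eqref{eq:R2} gives $\PP(|y|>\eta)\le\eta p^{-1}e^{-1/\eta}$. Moreover,
\[
\EE_{v,v'}\big[|v^\top\Pi v'|\,|y|\big]\le\fr{\Pi M}\fr{\Pi_2M}\le\lambda_{d_0+1}.
\]
So $\EE\nm{T_2}^2\le4\tau^4\eta\lambda_{d_0+1}+4\eta/p$.

\medskip\noindent\textbf{Step 3: conclusion.} We have $\tau^4\eta=\tau^{-2}$ and $\lambda_{d_0+1}\le(\tau^2/d)\wedge2\eta^2$. The three bounds give
\[
\EE\nm{\widehat R}^2\lesssim K^2\lambda_{d+1}+\tau^{-2}\lambda_{d_0+1}+\eta/p\lesssim K^2(d^{-1}\wedge\eta).
\]
With \eqref{eq:mi}, this yields $\MI(U;W)\,\EE\nm{\widehat R}^2\lesssim K^4\ell\eta^{1/3}$. Substituting in \eqref{eq:cs} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\eps\in(0,1)$, and let $\nu,\bar v,\Gamma$ be given by Theorem~\ref{thm:clt} with $\eta=\eps^{135}$. Let $X$ be $K$-sub-Gaussian with $K\ge1$, and independent of $v\sim\nu$. Put $a=\ip{\bar v}X$ and $b=(X^\top\Gamma X)^{1/2}$. There is an absolute constant $C_4$ such that, for all $y>0$,
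\begin{align}
\PP\big(a^2+b^2\ge\eps,\ |\ip vX|\le\eps\big)&\le C_4K^4\sqrt\eps,\label{eq:small}\\
\PP\big(|a|\le1/4,\ b^2\le y,\ |\ip vX|\ge1/2\big)&\le2e^{-1/(128y)}+C_4K^4\eps .\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
Let $g\sim\mathrm N(0,1)$, and let $f(x)=\int e^{\ii tx}\hat f(t)\,dt$ be a Schwartz function. Applying Theorem~\ref{thm:clt} to $tX$ and integrating over $t$ gives
\begin{equation}\label{eq:fourier}
\EE_X\sup_{x\in\RR}\big|\EE_vf(\ip vX-x)-\EE_gf(a+bg-x)\big|\le C_0K^4\eps^5\int(1+t^4)|\hat f(t)|\,dt .
\end{equation}

For \eqref{eq:small}, take $f(x)=\exp\{(1-x^2/\eps^2)/2\}$, which is at least one on $[-\eps,\eps]$. The integral in \eqref{eq:fourier} is $\lesssim\eps^{-4}$. Using $e^{-t}\le(1+t)^{-1}$ for $t\ge0$,
\[
\EE_gf(a+bg)=\frac{\sqrt e\,\eps}{\sqrt{\eps^2+b^2}}\exp\Big\{-\frac{a^2}{2(\eps^2+b^2)}\Big\}\le\frac{\sqrt e\,\eps}{\sqrt{\eps^2+a^2+b^2}} .
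\]
This is at most $\sqrt{e\eps}$ when $a^2+b^2\ge\eps$, which proves \eqref{eq:small}.

For \eqref{eq:tail}, fix a smooth $f:\RR\to[0,1]$ that equals one on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. The event in \eqref{eq:tail} implies $1-f(\ip vX-a)=1$. When $b^2\le y$, we have $1-\EE_gf(bg)\le2e^{-1/(128y)}$. Now apply \eqref{eq:fourier} with $x=a$.
\end{proof}

\end{document}
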